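# STRUCTURED TOTAL MAXIMUM LIKELIHOOD FOR PERIODIC DECONVOLUTION: A CONVEX RELAXATION AND SHARP APPROXIMATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured total maximum likelihood (STML) estimate of Beck and Eldar minimizes a nonconvex likelihood criterion. In periodic deconvolution, the criterion separates over frequencies when all entries of the kernel carry independent errors of equal variance. Limited support, unequal variances, or correlation generally destroy this separation. We treat all of these cases and, more generally, every square model whose nominal matrix and structure matrices are diagonalized by one unitary matrix. For $n$ unknowns and $p$ uncertain parameters, we construct a convex relaxation with $O(p^2)$ variables and a randomized rounding rule. Whatever the data and the noise levels, the expected objective value exceeds the global minimum by at most $(\gamma+\log 2)n$, where $\gamma$ is Euler's constant, and by at most $p\log(12n/p)$ if $p\le n$. Improving either bound by any constant factor is NP-hard, even for circulant matrices. Exact minimization is NP-hard already for two-dimensional deblurring with independent, identically distributed errors on a square window. We also give a test for global optimality and two classes of models for which the relaxation is exact.

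**Key words.** total maximum likelihood, deconvolution, circulant structures, convex relaxation, randomized rounding, hardness of approximation

**AMS subject classifications.** 90C26, 90C22, 65F22, 68Q17

## 1. Introduction.

The total maximum likelihood method [19, 20] handles an approximate linear system $Ax\approx b$ by regarding the error in $A$ as Gaussian and integrating it out. Beck and Eldar [5] extended the method to errors with a linear structure and called the result the *structured total maximum likelihood* (STML) estimate. The estimate is of particular interest for square systems such as deconvolution. There, structured total least squares returns $A^{-1}b$ whenever $A$ is invertible, while STML still responds to the uncertainty.

The obstacle to using STML is that its objective is nonconvex. Without structure, the problem reduces to a line search [20], and Guo, Zhu, Jiang, and Qu [11] showed that it has a convex reformulation. For circulant matrices and for block circulant matrices with circulant blocks (BCCB), it splits into scalar problems, provided that *every* entry of the kernel has an independent error of the *same* variance [5]. The same paper reduces matrix-restricted structures to a nonconvex problem in one variable. For other structures we know only of local methods [5, 14]. Beck and Eldar ended by expressing doubt that the problem is tractable in general and by asking for further useful structures that can be solved.

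Their own deblurring experiment shows what is missing. The image has $256\times256$ pixels, but the errors in the point spread function occupy a $31\times31$ window. Such errors are strongly correlated across frequencies, so the likelihood of the model that generated the data does not separate. Random point spread functions have also been studied by Bayesian methods [8], and convex lifting has recovery guarantees in blind deconvolution under random subspace assumptions [2]. To our knowledge, neither line of work gives a global guarantee for this likelihood.

In this paper we study all models in which the nominal matrix and the $p$ structure matrices are real $n\times n$ matrices with a common unitary eigenbasis. We call these structures *spectral*. They include periodic deconvolution with an arbitrary Gaussian error in the kernel. Let $\kappa=\gamma+\log2\approx1.27$, where $\gamma$ is Euler's constant, and define

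$$
\Delta(n,p)=\begin{cases}\min\{\kappa n,\ p\log(12n/p)\},&p\le n,\\ \kappa n,&p>n.\end{cases}\tag{1.1}
$$

Our results are as follows.

1. For every spectral structure, one convex program determines the optimal STML value up to an additive error $\Delta(n,p)$, and randomized rounding gives an estimate of that quality. The bound involves neither the data, nor the noise levels, nor the conditioning of $A$. For the dimensions quoted above it is less than $0.1$ per pixel.
2. For every fixed $\varepsilon>0$, achieving the error $(1-\varepsilon)\Delta(n,p)$ is NP-hard for circulant matrices. This holds both when $p\ge n$ and when $n/p$ is required to exceed any given constant. Thus $\kappa$ and the leading constant of $p\log(n/p)$ are optimal unless P = NP.
3. Exact minimization is NP-hard for BCCB matrices with independent, identically distributed errors on a square window whose size is part of the input.
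4. The relaxation is exact for every right-hand side if the errors are sufficiently small relative to the eigenvalues of $A$. It is also exact, at all noise levels, for circulant models that satisfy a sign condition. In every spectral model, an eigenvalue test of order $p$ is sufficient for a stationary point to be globally optimal.

The main step is to eliminate $x$ and work with the conditional mean and covariance of the matrix error. In suitable coordinates, the resulting problem is convex apart from a single quadratic matrix equation, which we relax to an inequality.

Several ingredients come from earlier work. The variational form of the likelihood is the one behind the EM algorithm [17], and square roots of covariance matrices are used to obtain convexity in Gaussian variational inference [6]. Gaussian rounding of logarithmic objectives was developed for products of quadratic forms and for permanents [3, 4, 21]. In particular, Yuan and Parrilo [21] obtained the constant $\kappa$ for products of real forms. Ebrahimnejad, Nagda, and Oveis Gharan [7] proved that it is optimal there. Products of linear forms turn out to be a limiting case of STML, and our lower bound for $p\ge n$ is a reduction from their theorem. The lower bound for $p\ll n$ uses a different construction, starting from Håstad's theorem on linear equations [12].

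Section 2 sets up the problem and eliminates $x$. Section 3 presents the relaxation and its rounding, section 4 treats exactness, and section 5 contains the lower bounds. Technical proofs are collected in the appendices.

## 2. The STML problem with spectral structure.

### 2.1. Definitions and notation.

The model is

$$
b=\Big(A+\sum_{i=1}^pe_iA_i\Big)x+w,
$$

where $e\sim N(0,\sigma_e^2I)$ and $w\sim N(0,\sigma_w^2I)$ are independent and $\sigma_e,\sigma_w>0$. Dividing $A$ and $b$ by $\sigma_w$ and multiplying each $A_i$ by $\sigma_e/\sigma_w$ changes the log likelihood only by a constant. We therefore take $\sigma_e=\sigma_w=1$. The problem is then

$$
\text{(STML):}\quad f^*=\min_{x\in\mathbb R^n}\big\{f(x)\equiv(Ax-b)^T\Sigma_x^{-1}(Ax-b)+\log\det\Sigma_x\big\},
$$

with $\Sigma_x=I+\sum_iA_ixx^TA_i^T$. The minimum is attained [5, Theorem 3.1].

**DEFINITION 2.1.** *The structure is* spectral *if the matrices $A,A_1,\dots,A_p\in\mathbb R^{n\times n}$ are diagonalized by one unitary matrix.*

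Any family of circulant matrices is spectral, and so is any family of BCCB matrices. A Gaussian kernel error with arbitrary covariance is covered, since it is a combination of fixed kernels with independent standard normal coefficients. Symmetric blurs with symmetric errors and reflexive boundary conditions give another example [18]. By the *window structure* we mean the BCCB model in which the $A_i$ are the cyclic shifts of an image by the vectors of a square window.

A commuting family of real normal matrices has a simultaneous real orthogonal block diagonalization [13, section 2.5]. It identifies $\mathbb R^n$ isometrically with $\mathbb F_1\times\dots\times\mathbb F_N$, where $\mathbb F_j\in\{\mathbb R,\mathbb C\}$, so that every matrix of the family multiplies the $j$th component by an element of $\mathbb F_j$. For circulant matrices, a complex component is a pair of opposite frequencies. Put $d_j=\dim_{\mathbb R}\mathbb F_j$, so that $\sum_jd_j=n$.

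From now on, $x_j,b_j\in\mathbb F_j$ denote components in this decomposition. The matrix $A+\sum_ie_iA_i$ multiplies the $j$th component by

$$
h_j(e)=a_j+V_je,
$$

where $a_j\in\mathbb F_j$ and $V_j$ is a real $d_j\times p$ matrix. We identify $\mathbb C$ with $\mathbb R^2$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and write $\|V_j\|$ for the spectral norm. Let

$$
B_j=V_j^TV_j,\qquad B(s)=\sum_{j=1}^Ns_jB_j,\qquad |x|^2=(|x_j|^2)_{j=1}^N .
$$

If $V_j=0$, then $x_j$ enters $f$ only through the term $|a_jx_j-b_j|^2$, which can be minimized separately. Since $\Delta$ is nondecreasing in $n$, we may assume that all $V_j$ are nonzero.

### 2.2. Eliminating the signal.

For a $p\times p$ matrix $G\succ0$, put

$$
\Lambda(G)=\operatorname{Tr}G-\log\det G-p\ge0,\qquad g_j=\operatorname{Tr}(B_jG)>0 .
$$

Applying $\log t\le t-1$ to the eigenvalues of $G^{1/2}(I+B(s))G^{1/2}$ gives, for $s\ge0$,

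$$
\log\det(I+B(s))\le\Lambda(G)+\sum_js_jg_j,\tag{2.1}
$$

with equality exactly when $G=(I+B(s))^{-1}$.

**LEMMA 2.2.** *For a spectral structure,*

$$
f(x)=\min_{e\in\mathbb R^p}\Big\{\|e\|^2+\sum_j|h_j(e)x_j-b_j|^2\Big\}+\log\det\big(I+B(|x|^2)\big),\tag{2.2}
$$

*and*

$$
f^*=\min_{\mu\in\mathbb R^p,\ G\succ0}\Big\{\|\mu\|^2+\Lambda(G)+\sum_j\frac{|b_j|^2g_j}{|h_j(\mu)|^2+g_j}\Big\}.\tag{2.3}
$$

*Proof.* Let $Z=(A_1x,\dots,A_px)$, so that $\Sigma_x=I+ZZ^T$. For every vector $v$,

$$
v^T\Sigma_x^{-1}v=\min_e\{\|e\|^2+\|v+Ze\|^2\}.
$$

Moreover, $\det\Sigma_x=\det(I+Z^TZ)$, and $Z^TZ=B(|x|^2)$ because $\|Ze\|^2=\sum_j|x_j|^2|V_je|^2$. This proves (2.2).

By (2.1) and (2.2), $f(x)=\min_{\mu,G}F(x,\mu,G)$, where

$$
F(x,\mu,G)=\|\mu\|^2+\Lambda(G)+\sum_j\big(|h_j(\mu)x_j-b_j|^2+g_j|x_j|^2\big).\tag{2.4}
$$

For fixed $(\mu,G)$, the unique minimizer of $F$ in $x$ is

$$
x_j=\frac{\overline{h_j(\mu)}\,b_j}{|h_j(\mu)|^2+g_j}.\tag{2.5}
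$$

Substituting it gives (2.3). ∎

## 3. The convex relaxation.

### 3.1. Definition and convexity.

We relax (2.3) by allowing a random vector with mean $\mu$ and covariance $S\succeq0$ in place of $\mu$, and replacing each squared norm by its expectation. Put

$$
r_j=|h_j(\mu)|^2+\operatorname{Tr}(B_jS),\qquad q_j=r_j+g_j,
$$

and

$$
\psi(\mu,G,S)=\|\mu\|^2+\operatorname{Tr}S+\Lambda(G)+\sum_j|b_j|^2\frac{g_j}{q_j}.\tag{3.1}
$$

Let $\psi^*$ be the infimum of $\psi$ over $\mu\in\mathbb R^p$, $G\succ0$, and $S\succeq0$. Problem (2.3) is the restriction to $S=0$, so $\psi^*\le f^*$.

**THEOREM 3.1 (convexity).** *For a spectral structure, in the variables $\mu$, $C=G^{1/2}$, and $Y=\mu\mu^T+G+S$, the minimization of $\psi$ is the convex program*

$$
\text{(R):}\quad
\begin{aligned}
\min\quad&\operatorname{Tr}Y-2\log\det C-p+\sum_j\frac{|b_j|^2\,\|V_jC\|_F^2}{|a_j|^2+2\langle a_j,V_j\mu\rangle+\operatorname{Tr}(B_jY)}\\
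\text{s.t.}\quad&\begin{pmatrix}Y&\mu&C\\ \mu^T&1&0\\ C&0&I\end{pmatrix}\succeq0,\qquad C\succ0 .
\end{aligned}
$$

*Its minimum is attained, and $\psi^*\le\psi_0\equiv1+p\log(1+\|b\|^2)$.*

*Proof.* By a Schur complement, the first constraint says $S=Y-\mu\mu^T-C^2\succeq0$. We have $\|V_jC\|_F^2=g_j$, and the $j$th denominator equals $q_j$. Hence the objective is (3.1). Each fraction is the squared norm of a linear function divided by a positive affine function, so it is convex. The remaining terms are convex as well.

The feasible point $(\mu,C,Y)=(0,(1+\|b\|^2)^{-1/2}I,I)$ has value at most $\psi_0$. At any point with value at most $\psi_0$ we have $\|\mu\|^2+\operatorname{Tr}S+\Lambda(G)\le\psi_0$. Since $t-\log t-1\ge\max\{0,\,-\log t-1,\,t/2-1\}$, it follows that

$$
C\succeq\exp(-\psi_0)I,\qquad\operatorname{Tr}Y\le2\psi_0+2p.\tag{3.2}
$$

The feasible points satisfying (3.2) form a compact set, so the minimum is attained. ∎

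### 3.2. Rounding.

Given a feasible triple $(\mu,G,S)$, draw $e\sim N(\mu,S)$ and set

$$
\hat x_j=\frac{r_j}{r_j+g_j}\cdot\frac{b_j}{h_j(e)},\tag{3.3}
$$

with $\hat x_j=0$ if $r_j=0$. If $r_j>0$, then $h_j(e)\ne0$ almost surely. Thus we invert a randomly drawn kernel and apply deterministic filter factors. For $S=0$, the rule reduces to (2.5). The following lemma controls the effect of small divisors.

**LEMMA 3.2.** *Let $\xi=\|z\|^2$, where $z$ is a Gaussian vector, not necessarily centered, and $\mathbb E\xi=1$. Then $\mathbb E\log(1/\xi)\le\kappa$, and $\mathbb E\log(1+c/\xi)\le\sqrt{2\pi c}$ for all $c\ge0$.*

*Proof.* See Appendix A. ∎

**THEOREM 3.3 (approximation).** *For every spectral structure, every $b$, and every feasible $(\mu,G,S)$, the estimate (3.3) satisfies*

$$
\mathbb Ef(\hat x)\le\psi(\mu,G,S)+\Delta(n,p).
$$

*In particular, $\psi^*\le f^*\le\psi^*+\Delta(n,p)$.*

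*Proof.* Put $s_j=|b_j|^2r_j/q_j^2$ and $\xi_j=|h_j(e)|^2/r_j$, with $\xi_j=1$ if $r_j=0$. Each $\xi_j$ satisfies the hypothesis of Lemma 3.2. Moreover,

$$
|\hat x_j|^2=\frac{s_j}{\xi_j},\qquad|h_j(e)\hat x_j-b_j|^2=\frac{|b_j|^2g_j^2}{q_j^2}.
$$

Define the rounding loss

$$
\mathcal L=\log\det\Big(I+\sum_j\frac{s_j}{\xi_j}B_j\Big)-\log\det(I+B(s)).
$$

Use the sampled vector $e$ in (2.2), and then apply (2.1). This gives

$$
\mathbb Ef(\hat x)\le\|\mu\|^2+\operatorname{Tr}S+\Lambda(G)+\sum_j|b_j|^2\frac{g_j^2+r_jg_j}{q_j^2}+\mathbb E\mathcal L
=\psi(\mu,G,S)+\mathbb E\mathcal L .
$$

We bound $\mathbb E\mathcal L$ in two ways. Neither requires the $\xi_j$ to be independent.

First, let $U$ be the $n\times p$ matrix obtained by stacking the blocks $\sqrt{s_j}V_j$, and let $\Xi=\operatorname{diag}(\xi_jI_{d_j})$. Then

$$
\mathcal L=\log\det(\Xi+UU^T)-\log\det(I+UU^T)-\log\det\Xi .
$$

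Since $\mathbb E\Xi=I$ and $\log\det$ is concave, the difference of the first two terms has nonpositive expectation. Lemma 3.2 now gives $\mathbb E\mathcal L\le\sum_jd_j\kappa=\kappa n$.

Second, suppose that $p\le n$. Let $X_0=(I+B(s))^{-1}$ and $X_j=s_jX_0^{1/2}B_jX_0^{1/2}$, so that $X_0+\sum_{j\ge1}X_j=I$. For any $M\ge1$ we have $X_0\preceq MI$, and hence

$$
\mathcal L=\log\det\Big(X_0+\sum_{j\ge1}\frac{X_j}{\xi_j}\Big)\le p\log M+\sum_{j\ge1}\log\det\Big(I+\frac{X_j}{M\xi_j}\Big).
$$

Here we used $\det(I+X+X')\le\det(I+X)\det(I+X')$ for $X,X'\succeq0$. Together, $X_1,\dots,X_N$ have at most $n$ nonzero eigenvalues $t_l$, and $\sum_lt_l\le p$. By Lemma 3.2 and the Cauchy–Schwarz inequality,

$$
\mathbb E\mathcal L\le p\log M+\sum_l\sqrt{2\pi t_l/M}\le p\log M+\sqrt{2\pi np/M}.
$$

For $M=\pi n/(2p)$, the right-hand side equals $p\log(\pi n/(2p))+2p$, which is less than $p\log(12n/p)$. ∎

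For complexity statements we assume that the block diagonalizing basis and the data in that basis can be computed to any number of digits in polynomial time. Let $\Gamma\ge2$ bound $\|b\|$ and all $|a_j|$, $\|V_j\|$, and $\|V_j\|^{-1}$. For rational circulant or BCCB data the assumption holds, and $\log\Gamma$ can be taken polynomial in the input length.

**COROLLARY 3.4.** *Under this assumption, the following hold for every spectral structure and $0<\varepsilon<1$.*

(i) *An interval of length $\Delta(n,p)+\varepsilon$ containing $f^*$ can be computed deterministically in time polynomial in $n$, $p$, $\log\Gamma$, and $\log(1/\varepsilon)$.*

(ii) *There is a randomized algorithm whose output always satisfies $f(x)\le f^*+\Delta(n,p)+\varepsilon$ and whose expected running time is polynomial in $n$, $p$, $\log\Gamma$, and $1/\varepsilon$.*

*Proof.* See Appendix B. ∎

## 4. Exactness of the relaxation.

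### 4.1. A test for global optimality.

With each feasible triple we associate the numbers

$$
\lambda_j=\frac{|b_j|^2g_j}{q_j^2},\qquad s_j=\frac{|b_j|^2r_j}{q_j^2}.
$$

Differentiating (3.1), we obtain the first-order conditions

$$
\mu=\sum_j\lambda_jV_j^Th_j(\mu),\quad G^{-1}=I+B(s),\quad B(\lambda)\preceq I,\quad(I-B(\lambda))S=0.\tag{4.1}
$$

The change of variables in Theorem 3.1 is a diffeomorphism, so it preserves first-order optimality. Since (R) is convex, conditions (4.1) are necessary and sufficient for a global minimum of $\psi$.

**THEOREM 4.1.** *Let $x$ be a stationary point of $f$ for a spectral structure. Let $\mu$ be the minimizer in (2.2), and put $G=(I+B(|x|^2))^{-1}$ and $S=0$. If $B(\lambda)\preceq I$, then $x$ is a global minimizer of $f$. Conversely, if $\psi^*=f^*$, then every global minimizer passes this test.*

*Proof.* The pair $(\mu,G)$ minimizes $F(x,\cdot,\cdot)$ and depends smoothly on $x$. Hence $\nabla_{\mu,G}F=0$ and $\nabla_xF=\nabla f(x)=0$. Thus $x$ is given by (2.5), $f(x)=\psi(\mu,G,0)$, and $\nabla_{\mu,G}\psi(\mu,G,0)=0$. All conditions in (4.1) therefore hold, except possibly $B(\lambda)\preceq I$. This last condition is consequently equivalent to $f(x)=\psi^*$, which proves both claims. ∎

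A test of a similar kind appears in band-limited likelihood estimation [1].

### 4.2. Two exactly solvable classes.

**THEOREM 4.2.** *Suppose that the structure is spectral and that $|a_j|\ge2\sqrt p\,\|V_j\|$ for all $j$. Then, for every $b$, every solution of (R) has $S=0$, and (2.5) is a global minimizer of $f$.*

*Proof.* At a solution, (4.1) gives

$$
\sum_j\lambda_jr_j=\sum_js_jg_j=\operatorname{Tr}(B(s)G)=p-\operatorname{Tr}G<p .
$$

By (4.1) and the Cauchy–Schwarz inequality,

$$
\|\mu\|^2=\sum_j\lambda_j\langle V_j\mu,h_j(\mu)\rangle\le\big(\mu^TB(\lambda)\mu\big)^{1/2}\Big(\sum_j\lambda_jr_j\Big)^{1/2}\le\sqrt p\,\|\mu\| .
$$

Hence $|h_j(\mu)|\ge\sqrt p\,\|V_j\|$, and so $r_j\ge p\|V_j\|^2$. It follows that $\|B(\lambda)\|\le\sum_j\lambda_jr_j/p<1$. The last condition in (4.1) forces $S=0$. ∎

For the window structure in the original units, the hypothesis holds whenever $\sigma_{\min}(A)\ge2p\sigma_e$, regardless of $n$ and $\sigma_w$.

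The second class requires no bound on the noise or the conditioning. Let $P$ be the cyclic shift of order $n$, and write $\hat c(l)=\sum_kc_k\exp(-2\pi\mathrm ikl/n)$.

**THEOREM 4.3.** *Let $A=\sum_{k=0}^{n-1}\alpha_kP^k$, and let the structure matrices be $\omega_k^{-1/2}P^k$, where $\omega_k>0$ for $0\le k<n$. Write $\omega\alpha$ for the entrywise product. Suppose that*

$$
\hat\omega(l)\le0\ \text{ for } l\ne0,\qquad\widehat{\omega\alpha}(l)\ge0\ \text{ for all } l.
$$

*Then $\psi^*=f^*$ for every $b$, and a global minimizer of $f$ is obtained explicitly from any solution of (R).*

*Proof.* We use the sign argument familiar from quadratic programming [15]. Let $(\mu,G,S)$ be optimal, draw $e\sim N(\mu,S)$, and form the kernel $c_k=\alpha_k+\omega_k^{-1/2}e_k$. The eigenvalues of $\sum_kc_kP^k$ are the numbers $\hat c(l)$, and

$$
\|e\|^2=\frac1{n^2}\sum_{l,l'}\hat\omega(l-l')\,\overline{\hat c(l)}\,\hat c(l')-\frac2n\sum_l\widehat{\omega\alpha}(l)\,\overline{\hat c(l)}+\sum_k\omega_k\alpha_k^2 .
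$$

The sequence $(\mathbb E|\hat c(l)|^2)^{1/2}$ is real and even, so it is the transform of a real kernel. Let $e^\circ$ be the corresponding error vector. The Cauchy–Schwarz inequality and the sign assumptions, applied term by term, give $\|e^\circ\|^2\le\mathbb E\|e\|^2=\|\mu\|^2+\operatorname{Tr}S$. Also $|h_j(e^\circ)|^2=r_j$. Hence $\psi(e^\circ,G,0)\le\psi^*$, and (2.5) with $e^\circ$ in place of $\mu$ is optimal. ∎

*Example.* Take $\omega_k=c_0+c_1\sin^2(\pi k/n)$ and $\alpha_k=c_2/\omega_k$, with $c_0,c_1,c_2>0$. This is a periodic Lorentzian blur in which the variance of each entry is proportional to its mean. The eigenvalues of $A$ decay geometrically with frequency, and the likelihood couples the frequencies. Theorem 4.3 applies nonetheless.

*Remark 4.1.* If $\omega$ is constant, the proof works for arbitrary $\alpha$ once the new transform is given the phases of $\hat\alpha$. It also applies to BCCB matrices. Thus (R) is exact in the circulant cases solved in [5].

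## 5. Limits of efficient approximation.

### 5.1. Statement of the lower bounds.

To *approximate STML within $\delta$* means to compute, from rational data, an interval of length at most $\delta$ that contains $f^*$. A point with $f(x)\le f^*+\delta$ provides such an interval, up to an arbitrarily small evaluation error.

**THEOREM 5.1 (optimality of the bounds).** *Fix $\varepsilon\in(0,1)$ and $\varrho\ge1$. For circulant $A,A_1,\dots,A_p$ with $A$ nonsingular, it is NP-hard to approximate STML*

(i) *within $(1-\varepsilon)\kappa n$ on instances with $p\ge n$;*

(ii) *within $(1-\varepsilon)p\log(12n/p)$ on instances with $n\ge\varrho p$.*

**THEOREM 5.2 (the window structure).** *For the window structure, with the image size and window size part of the input, it is NP-hard to approximate STML within $1/n$. This holds even if $A$ is a nonzero multiple of the identity.*

On all of these instances, the structured total least squares solution is simply $A^{-1}b$. The hardness is therefore caused by the logarithmic term. Our reductions use numbers with polynomially many digits, and we do not claim strong NP-hardness. Theorem 5.1 is proved below, and Theorem 5.2 is proved in Appendix D.

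### 5.2. The limit of large right-hand sides.

Fix a nonempty set $T$ of components. Let $b_j=\beta$ for $j\in T$ and $b_j=0$ otherwise. Let $m$ be the rank of $B_T=\sum_{j\in T}B_j$, and write $\det_+$ for the product of the nonzero eigenvalues of a matrix. On the set where $h_j(e)\ne0$ for all $j\in T$, define

$$
H(e)=\sum_{j\in T}\frac{B_j}{|h_j(e)|^2},\qquad\Pi(e)=\|e\|^2+\log{\det}_+H(e),\qquad\Pi^*=\inf_e\Pi(e).
$$

**LEMMA 5.3.** *Let $K\ge n+p$ bound all $|a_j|$, $\|V_j\|$, and $\|V_j\|^{-1}$, as well as the reciprocal of the smallest nonzero eigenvalue of $B_T$. There is an absolute constant $c$ such that, for $0<\delta\le1$ and $\beta\ge(K/\delta)^c$,*

$$
|f^*-2m\log\beta-\Pi^*|\le\delta .
$$

*Moreover, $f^*$ changes by at most $\delta$ if the entries of $A$, $A_i$, and $b$ are perturbed by at most $\exp(-(n+p+\log\beta)^c)$.*

*Proof.* See Appendix C. ∎

In each reduction, $\log K$ is polynomial in the input length. The lemma then allows us to round the data to rational numbers while keeping the circulant or BCCB pattern. It also allows us to make $A$ nonsingular by adding a small multiple of $I$. It therefore suffices to analyze $\Pi^*$. We will use the identity

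$$
{\det}_+(U^TDU)=\det(UU^T)\det D,\tag{5.1}
$$

valid when $U$ has full row rank and $D\succ0$.

Circulant matrices of odd order have one real component, which we index by $0$, and $(n-1)/2$ complex components. Every choice of affine functions $h_j:\mathbb R^p\to\mathbb F_j$ defines real circulant matrices $A,A_1,\dots,A_p$. In the next two subsections, $T$ is the set of all complex components.

### 5.3. Proof of Theorem 5.1(i).

For vectors $u_1,\dots,u_k\in\mathbb Q^\nu$, let

$$
\rho=\max_{y\in\mathbb R^\nu,\ \|y\|=1}\ \prod_{j=1}^k|u_j^Ty| .
$$

We use [7, Theorem 1.5], for the real field and exponent zero: *for every $\delta>0$, it is NP-hard to approximate $\rho^{1/k}$ within a factor $\exp(-\kappa/2)+\delta$.*

We may assume that the $u_j$ are nonzero integer vectors. Repeating the list leaves $\rho^{1/k}$ unchanged, so we may also assume that $k$ is large. Testing a vector proportional to $(1,M,\dots,M^{\nu-1})$, with $M=2\max_j\|u_j\|_\infty+1$, shows that $\log(1/\rho)$ is bounded above by a polynomial in the input length.

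Let $n=2k+1$ and $e=(y,z_0,z_1,\dots,z_k)\in\mathbb R^\nu\times\mathbb R\times\mathbb C^k$, so that $p=\nu+n$. Set

$$
h_0(e)=z_0,\qquad h_j(e)=u_j^Ty+\eta z_j\quad(1\le j\le k),
$$

and let $\rho_\eta=\max_{\|e\|=1}\prod_{j=1}^k|h_j(e)|$. For $0<\eta\le1$,

$$
\rho\le\rho_\eta\le\rho+k\eta\big(1+\max_j\|u_j\|\big)^{k-1}.
$$

We can therefore choose $\eta$, with polynomially many digits, so that $\rho_\eta\le2\rho$.

The matrix $U$ obtained by stacking $V_1,\dots,V_k$ satisfies $UU^T\succeq\eta^2I$. By (5.1),

$$
\Pi(e)=\|e\|^2-4\sum_{j=1}^k\log|h_j(e)|+\log\det(UU^T).
$$

Minimizing over the length and direction of $e$ gives

$$
\Pi^*=2k-2k\log(2k)+\log\det(UU^T)-4\log\rho_\eta .
$$

An approximation of STML within $(1-\varepsilon)\kappa n$ thus locates $k^{-1}\log\rho$ in an interval of length $(1-\varepsilon)\kappa/2+O(1/k)$. By the quoted theorem, this task is NP-hard. ∎

### 5.4. Proof of Theorem 5.1(ii).

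We use the following form of Håstad's theorem [12]. *Fix a prime $Q\ge5$. Given $m$ equations*

$$
\ell_i(y)=\pm y_{i_1}\pm y_{i_2}\pm y_{i_3}\equiv c_i\pmod Q,\qquad i=1,\dots,m,
$$

*it is NP-hard to distinguish the case in which some assignment satisfies at least $(1-1/Q)m$ equations from the case in which none satisfies more than $2m/Q$.*

Let $\nu$ be the number of unknowns, and let $D_k\ge1$ be the number of occurrences of $y_k$. By repeating the system, we may assume that $\nu+1\le m/Q$.

*Construction.* We give each equation many components, whose eigenvalues vanish on a fine grid of forbidden values of $\ell_i(y)$. Fix a large integer $R$, with $L=\lceil\log R\rceil\ge Q$, and put

$$
\mathcal P_i=\big\{t\in R^{-1}(\mathbb Z+\tfrac12):\ |t|<L,\ \operatorname{dist}(t,c_i+Q\mathbb Z)>1\big\}.
$$

Then $R\le|\mathcal P_i|\le2LR$. Use one complex component for each pair $(i,t)$ with $t\in\mathcal P_i$. Write the real error vector as

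$$
e=(\sqrt{D_1}\,y_1,\dots,\sqrt{D_\nu}\,y_\nu,\ v_0,v_1,\dots,v_m),
$$

and set

$$
z_i=\ell_i(y)+\frac{v_i}{2L},\qquad h_{i,t}(e)=z_i-t,\qquad h_0(e)=v_0 .
$$

The dimensions satisfy

$$
m\le p\le(1+1/Q)m,\qquad2Rm\le n\le4LRm+1.\tag{5.2}
$$

The Gram matrix of the linear forms $z_1,\dots,z_m$ is at least $(2L)^{-2}I$. Hence $B_T$ has rank $m$. If $c_*$ is the logarithm of the Gram determinant, then (5.1) gives

$$
\Pi(e)-c_*=\|e\|^2+\sum_{i=1}^m\phi_i(z_i),\qquad\phi_i(z)=\log\sum_{t\in\mathcal P_i}\frac1{(z-t)^2}.
$$

Below, the constants in $O(\cdot)$ depend only on $Q$.

*Case I: almost all equations can be satisfied.* Take such an assignment $y\in\{0,\dots,Q-1\}^\nu$, and take $v=0$. Then $\|e\|^2\le3mQ^2$. For a satisfied equation, $\phi_i(z_i)\le\log(2LR)$. For any other equation, $z_i$ is still an integer, so

$$
\phi_i(z_i)\le\log\Big(R^2\sum_{k\in\mathbb Z}(k+\tfrac12)^{-2}\Big)=\log(\pi^2R^2).
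$$

Therefore

$$
\Pi^*-c_*\le m\big[(1+1/Q)\log R+O(\log L)\big].\tag{5.3}
$$

*Case II: no assignment satisfies more than $2m/Q$ equations.* Let $e$ be any point in the domain of $\Pi$, and put $\tau_i=\max\{|z_i|,|v_i|\}$. We have $\sum_iz_i^2\le4\|e\|^2$ and $\sum_iv_i^2\le\|e\|^2$. Hence

$$
\Pi(e)-c_*\ge\sum_iJ_i,\qquad J_i=\tau_i^2/5+\phi_i(z_i).
$$

Since $|\mathcal P_i|\ge R$, we always have $\phi_i(z_i)\ge\log R-2\log(\tau_i+L)$. There are three possibilities.

- If $\tau_i\ge L$, then $J_i\ge\log R+\tau_i^2/5-2\log(2\tau_i)\ge2\log R$, provided that $R$ is large.
- If $\tau_i<L$ and $\operatorname{dist}(z_i,c_i+Q\mathbb Z)\ge1$, then some point of $\mathcal P_i$ lies within $1/(2R)$ of $z_i$. Again $J_i\ge2\log R$.
- Otherwise, call the index $i$ *close*. In this case $J_i\ge\log R-2\log(2L)$.

To count the close indices, round $y$ to a nearest integer vector $\bar y$. If $i$ is close, then $|\ell_i(\bar y)-z_i|\le2$, so $\ell_i(\bar y)-c_i$ is congruent to one of $0,\pm1,\pm2$. Adding the same residue $t$ to every unknown changes $\ell_i$ by $\pm t$ or $\pm3t$. Thus each close equation is satisfied by one of the nine assignments obtained from $\bar y$ with

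$$
t\in\{0,\ \pm1,\ \pm2,\ \pm3^{-1},\ \pm2\cdot3^{-1}\}\pmod Q.
$$

At most $18m/Q$ indices are therefore close, and

$$
\Pi^*-c_*\ge m\big[(2-18/Q)\log R-2\log(2L)\big].\tag{5.4}
$$

The gap between (5.3) and (5.4) is at least $m[(1-19/Q)\log R-O(\log L)]$. On the other hand, (5.2) gives $n/p\ge R$ and

$$
p\log(12n/p)\le(1+1/Q)\,m\,[\log R+O(\log L)] .
$$

Choose first $Q$ and then $R\ge\varrho$ to be sufficiently large constants. The gap then exceeds $(1-\varepsilon)p\log(12n/p)+1$, and Lemma 5.3 with $\delta=1/8$ completes the proof. ∎

*Remark 5.1.* Without a structural hypothesis, approximation within any fixed power of $n$ is NP-hard. This follows from the reduction used for sparse approximation in [16]. Let $U$ be the $3k\times n$ incidence matrix of an instance of exact cover by 3-sets [9], with $k\le n$. Take $A=\binom U0$ and $b=\binom{t\mathbf 1}0$, with $n$ additional zero rows, and let $A_i$ have a single unit entry in position $(3k+i,i)$. In the standard coordinates,

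$$
f(x)=\|Ux-t\mathbf 1\|^2+\sum_i\log(1+x_i^2).
$$

If an exact cover exists, then $f^*\le k\log(1+t^2)$. If $f(x)<t^2/4$, then the sets with $x_i>t/(2n)$ form a cover. So without an exact cover, $f^*\ge\min\{t^2/4,\ (k+1)\log(t^2/(4n^2))\}$. Taking $\log_2t$ to be a large power of $n$ proves the claim.

## 6. Conclusion.

For periodic deconvolution with an arbitrary Gaussian kernel error, and for all other spectral structures, one convex program and a rounding step solve the STML problem to within $\Delta(n,p)$. Unless P = NP, no constant factor can be gained, either for $p\ge n$ or for large $n/p$. Exact minimization is hard even for errors on a square window, which confirms the doubt expressed in [5]. Theorems 4.2 and 4.3 supply new exactly solvable classes of the kind requested there.

Our guarantees concern the likelihood and do not by themselves bound the estimation error. We have not determined the best achievable error at intermediate ratios $p/n$, or for the window structure alone. Toeplitz structures with zero boundary conditions are in general not spectral and are not covered.

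## Appendix A. Proof of Lemma 3.2.

After a rotation, the coordinates of $z$ are independent. For a scalar $y\sim N(a,v)$ and $t\ge0$,

$$
\mathbb E\exp(-ty^2)=(1+2tv)^{-1/2}\exp\Big(-\frac{ta^2}{1+2tv}\Big)\le\big(1+2t(v+a^2)\big)^{-1/2},
$$

because $\exp(-u)\le(1+2u)^{-1/2}$ for $u\ge0$. Multiplying over the coordinates gives $\mathbb E\exp(-t\xi)\le(1+2t)^{-1/2}$. The right-hand side is the Laplace transform of a $\chi_1^2$ variable. Now use the identities

$$
\log\frac1\xi=\int_0^\infty\frac{\exp(-t\xi)-\exp(-t)}t\,dt,\qquad
\log\Big(1+\frac c\xi\Big)=\int_0^\infty\exp(-t\xi)\,\frac{1-\exp(-ct)}t\,dt .
$$

Expectation and integration may be interchanged, since $\mathbb E|\log\xi|<\infty$ and each integrand has constant sign in $t$. The first identity gives $\mathbb E\log(1/\xi)\le-\mathbb E\log\chi_1^2=\gamma+\log2$. The second gives

$$
\mathbb E\log(1+c/\xi)\le\int_0^\infty\frac{1-\exp(-ct)}{\sqrt2\,t^{3/2}}\,dt=\sqrt{2\pi c}.\qquad∎
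$$

## Appendix B. Proof of Corollary 3.4.

Restrict (R) to the feasible points satisfying (3.2). This convex set has polynomially bounded diameter and contains a ball of radius of order $1/p$ about $(\mu,C,Y)=(0,I,2I)$. On it, $q_j\ge g_j\ge\exp(-2\psi_0)\Gamma^{-2}$. The objective and its gradient are therefore bounded by the exponential of a polynomial in $n$, $p$, and $\log\Gamma$. The ellipsoid method [10] finds a feasible point with value at most $\psi^*+\varepsilon/6$ in the time stated in (i). Theorem 3.3 then proves (i).

For (ii), add $\varepsilon I/(6p)$ to $S$. This increases $\psi$ by at most $\varepsilon/6$, so the new value $\tilde\psi$ is at most $\psi^*+\varepsilon/3$. Repeat (3.3) until

$$
f(\hat x)\le\tilde\psi+\Delta+\varepsilon/3 .
$$

The variable $f(\hat x)-\psi^*$ is nonnegative and has mean at most $\tilde\psi-\psi^*+\Delta$. By Markov's inequality, each trial succeeds with probability at least $\varepsilon/(3\Delta+2\varepsilon)$.

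It remains to consider precision. Each $h_j(e)$ has a Gaussian coordinate with standard deviation at least $\Gamma^{-1}\sqrt{\varepsilon/(6p)}$. Outside an event whose probability is less than half the above bound, $\|e\|$ and all $|h_j(e)|^{-1}$ are at most polynomial in $n$, $p$, $\Gamma$, and $1/\varepsilon$. We discard samples that violate these bounds. For the others, polynomially many digits suffice to keep all rounding errors within the remaining allowance $\varepsilon/3$. ∎

## Appendix C. Proof of Lemma 5.3.

By Theorems 3.1 and 3.3,

$$
f^*\le\Phi\equiv1+p\log(1+n\beta^2)+\kappa n .
$$

If $c$ is large, then $\beta-\sqrt\Phi\ge1$. Let $x$ be optimal, and let $e$ attain the minimum in (2.2). All terms in (2.2) are nonnegative, so $|h_j(e)x_j|\ge\beta-\sqrt\Phi$ for $j\in T$. Thus $B(|x|^2)\succeq(\beta-\sqrt\Phi)^2H(e)$, and

$$
f^*\ge\Pi^*+2m\log(\beta-\sqrt\Phi).\tag{C.1}
$$

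In particular, $\Pi^*\le\Phi$.

Conversely, take any $e$ with $\Pi(e)\le\Phi+1$. Since $|h_j(e)|\le K(1+\|e\|)$, the nonzero eigenvalues of $H(e)$ are at least $K^{-3}(1+\|e\|)^{-2}$. Hence

$$
\|e\|^2\le\Phi+1+3m\log K+2m\|e\|,
$$

so $\|e\|$ is bounded by a polynomial in $K$ and $\log\beta$. Put $x_j=\beta/h_j(e)$ for $j\in T$ and $x_j=0$ otherwise. Then (2.2) gives

$$
f^*\le\|e\|^2+\log\det(I+\beta^2H(e))\le\Pi(e)+2m\log\beta+\frac{mK^3(1+\|e\|)^2}{\beta^2}.\tag{C.2}
$$

By (C.1) and (C.2), $|f^*-2m\log\beta-\Pi^*|\le(K\log\beta)^{O(1)}/\beta$. This proves the first claim.

For the second claim, note that $\sum_i\|A_ix\|^2\ge\|x\|^2/K^2$. After the perturbation, this sum is still at least $\|x\|^2/(4K^2)$. Both the original and the perturbed objective therefore satisfy

$$
f(x)\ge\log\det\Sigma_x\ge\log\big(1+\|x\|^2/(4K^2)\big),
$$

and both exceed $\Phi+1$ outside the ball of radius $2K\exp(\Phi+1)$. On this ball, because $\Sigma_x\succeq I$, the derivatives of $f$ with respect to the data are bounded by a polynomial in the radius, $K$, and $\beta$. For $c$ large, the two objectives differ by at most $\delta$ on the ball, and so do their minima. ∎

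## Appendix D. Proof of Theorem 5.2.

We reduce from 3-colorability [9]. For each edge of a given graph, add a new vertex adjacent to its two endpoints. This preserves 3-colorability and makes the edge set $E$ a disjoint union of triangles. Number the vertices $1,\dots,\nu$. We may assume that $E\neq\emptyset$ and that $\nu$ is large.

*Step 1: a continuous form of coloring.* Assign a complex number $\zeta_i$ of modulus one to each vertex. Three such points cut the unit circle into arcs $\varphi_1,\varphi_2,\varphi_3$, and the product of their mutual distances is $\prod_l2\sin(\varphi_l/2)$. The second derivative of $\log\sin(\varphi/2)$ is at most $-1/4$. Hence this product is at most

$$
3\sqrt3\,\exp\Big(-\frac18\sum_l(\varphi_l-2\pi/3)^2\Big).\tag{D.1}
$$

A proper coloring by cube roots of unity gives the value $3\sqrt3$ for every triangle.

Suppose that there is no proper coloring. Cut the circle into three equal arcs at a uniformly random position. An edge whose endpoints are at angular distance $\varphi$ lies within one arc with probability $\max\{0,1-3\varphi/(2\pi)\}$. Some edge always does, so some edge has $\varphi\le(2\pi/3)(1-1/|E|)$. By (D.1) and $|E|\le\nu^2$, its triangle has product at most $3\sqrt3\exp(-\nu^{-4}/2)$.

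*Step 2: the instance.* Put $\delta=\nu^{-8}$, $M=\nu^{35}$, and $J=\nu^{76}$. Let $T\subset\mathbb R^2$ consist of the following points:

- the *vertex frequencies* $(i+l/J,\ i+l/J)$, for $1\le i\le\nu$ and $0\le l<M$;
- the *edge frequencies* $\theta_{ik}=(i+\delta,\ k+\delta)$, for the edges $\{i,k\}$ with $i<k$.

Let $W=2|T|+1$. Use an image of size $WJ\times WJ$, the centered $W\times W$ window $\Omega$, and $A=0$. The eigenvalues of the perturbation are $W\tilde e(\theta)$, for $\theta\in J^{-1}\mathbb Z^2$ modulo $W$, where

$$
\tilde e(\theta)=\frac1W\sum_{u\in\Omega}e_u\exp(-2\pi\mathrm i\,u^T\theta/W).
$$

The $2|T|$ points $\pm\theta$ with $\theta\in T$ are distinct modulo $W$. So $T$ indexes distinct complex components.

Associate with each of these points $\theta$ the pair $(\exp(-2\pi\mathrm i\theta_1/W),\exp(-2\pi\mathrm i\theta_2/W))$. A product of fewer than $W$ linear factors, each in one variable, takes the value $1$ at any chosen pair and $0$ at all the others. Its coefficients are at most $(WJ)^W$ in modulus, because distinct roots of unity of order $WJ$ are at least $4/(WJ)$ apart. Prescribing conjugate values at $\pm\theta$ and taking real parts, we see that the real linear map $e\mapsto(\tilde e(\theta))_{\theta\in T}$ is onto, with a right inverse of norm $\exp(\nu^{O(1)})$. Thus Lemma 5.3 applies with $\log K=\nu^{O(1)}$, and (5.1) gives

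$$
\Pi(e)=\|e\|^2-4\sum_{\theta\in T}\log|\tilde e(\theta)|+\text{const}.
$$

Let $D(t)=\sin(\pi t)/(W\sin(\pi t/W))$. This even function satisfies $D(0)=1$, vanishes at the integers that are not multiples of $W$, and has $|D'(l)|\ge1/\nu$ for integers $0<|l|<\nu$. Define

$$
\Theta(e)=\prod_{\text{vertex frequencies}}|\tilde e(\theta)|\ \cdot\prod_{\{i,k\}\in E}\frac{|\tilde e(\theta_{ik})|}{\delta\,|D'(k-i)|}.
$$

By homogeneity,

$$
\Pi^*=c_*-4\log\max_{\|e\|^2=2\nu}\Theta(e),\tag{D.2}
$$

where $c_*$ can be computed to any number of digits in polynomial time.

*Step 3: estimates for the factors.* The restriction of $\tilde e$ to $\mathbb Z_W^2$ is the unitary discrete Fourier transform of $e$, and

$$
\tilde e(\theta)=\sum_{l\in\mathbb Z_W^2}\tilde e(l)\,D(\theta_1-l_1)\,D(\theta_2-l_2).\tag{D.3}
$$

By the Cauchy–Schwarz inequality, the function $t\mapsto\tilde e(\theta_1+t,\theta_2+t)$ and its first two derivatives are bounded by $\|e\|$, $2\pi\|e\|$, and $4\pi^2\|e\|$, respectively.

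Let $e^\zeta$ be the real kernel whose transform on $\mathbb Z_W^2$ equals $\zeta_i$ at $(i,i)$, equals $\bar\zeta_i$ at $(-i,-i)$, and vanishes elsewhere. Then $\|e^\zeta\|^2=2\nu$. By (D.3), for $i\ne k$ the function $t\mapsto\tilde e^\zeta(i+t,k+t)$ vanishes at $0$ and has derivative $D'(k-i)(\zeta_i-\zeta_k)$ there. Consequently,

$$
\|e-e^\zeta\|\le\delta^2\quad\Longrightarrow\quad\frac{|\tilde e(\theta_{ik})|}{\delta|D'(k-i)|}=|\zeta_i-\zeta_k|+O(\nu^{3/2}\delta).\tag{D.4}
$$

Also, if $\|e\|^2=2\nu$, then every factor belonging to vertex $i$ is within $\eta=2\pi\sqrt{2\nu}\,M/J$ of $|\tilde e(i,i)|$. Our parameters satisfy

$$
|E|\,\nu^{3/2}\delta=o(\nu^{-4}),\qquad\nu M\eta=o(\nu^{-4}).
$$

*Step 4: the gap.* If the graph is 3-colorable, take $e=e^\zeta$ for a proper coloring by cube roots of unity. The estimates of Step 3 give

$$
\log\Theta(e)\ge\tfrac12|E|\log3-o(\nu^{-4}).\tag{D.5}
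$$

Now suppose that the graph is not 3-colorable, and consider any $e$ with $\|e\|^2=2\nu$ and $\Theta(e)\ge1$. Let $\zeta_i$ be the phase of $\tilde e(i,i)$, chosen arbitrarily if this number is zero. Then

$$
\|e-e^\zeta\|^2=4\nu-4\sum_i|\tilde e(i,i)| .
$$

Since $\log t\le t-1$, the logarithm of the product of the vertex factors is at most

$$
M\big(\nu\eta-\tfrac14\|e-e^\zeta\|^2\big).\tag{D.6}
$$

Each edge factor is at most $\nu\sqrt{2\nu}/\delta\le\nu^{10}$. Hence $\Theta(e)\ge1$ implies

$$
\|e-e^\zeta\|^2\le4\nu\eta+\frac{40\nu^2\log\nu}M\le\delta^4 .
$$

Thus (D.4) applies. Grouping the edge factors into triangles and using Step 1 and (D.6), we obtain

$$
\log\Theta(e)\le\tfrac12|E|\log3-\tfrac12\nu^{-4}+o(\nu^{-4}).\tag{D.7}
$$

This bound is also valid when $\Theta(e)<1$.

By (D.2), (D.5), and (D.7), the two cases are separated by computable thresholds for $\Pi^*$ that are at least $\nu^{-4}$ apart. This is much larger than $1/n$. Apply Lemma 5.3 with tolerance $1/n$, rounding $b$ to a rational vector and replacing $A=0$ by a small nonzero rational multiple of $I$. The structure matrices are unchanged, and the theorem follows. ∎
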